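# The Price of Flocking without Communication for Lagrange Networks with Imperfect Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies leader-follower flocking of $n$ uncertain Lagrange systems under a proximity graph when the followers cannot communicate, measure their neighbors with bounded errors, and have bounded acceleration. All agents start at rest. The leader has bounded acceleration and no prescribed speed limit. For fixed sensors and actuators, we prove two limits on every deterministic algorithm. On a line, an algorithm that keeps the initial links cannot guarantee a clearance between agents of order larger than $n^{-1/2}$. In any dimension, a flock of large initial radius $L$ has a worst-case peak velocity error of order at least $\sqrt L$. We then construct an algorithm that attains both orders. It keeps the links and avoids collisions between point agents, for flocks of any size and shape, by periodically squeezing distant agents into sensing range. The construction assumes initial distance margins, small position errors, followers more agile than the leader by a constant factor, a known parameter bound, a common clock, and exact knowledge of each follower's own state relative to the leader's starting point. It follows that a fixed small clearance on a line costs an acceleration of order exactly $\sqrt n$.

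## 1 Introduction

In leader-follower flocking, a group of agents must stay connected to a moving leader, avoid collisions and match the leader's velocity, while each agent sees only those nearby. Ref. [2] treats this problem for integrator agents by variable structure control. Ghapani, Mei, Ren and Song [1] solve it for Lagrange systems with unknown parameters and a leader of bounded acceleration. Their algorithms use only an agent's own state and its one-hop relative measurements. Sensing can therefore replace communication, whatever the size of the flock. Recent communication-free designs cover bearing-only Lagrange formations [3] and platoons with input constraints [4].

The analysis in [1] assumes exact measurements. Known limits on large groups under disturbances mostly concern linear controllers [5–7]. The closest to ours is due to Farnam and Sarlette [8], who rule out string stability for homogeneous nonlinear discrete-time controllers, even with local communication. In these works, the neighbors of each agent are fixed. Under a proximity graph, an algorithm can change who sees whom, so such arguments do not settle what is possible in the setting of [1].

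In this paper we determine what the removal of communication costs once sensors have errors and accelerations are bounded. Let $R$ be the sensing radius, let $a$ and $U$ bound the accelerations of the leader and the followers, and let $\varepsilon_p$ and $\varepsilon_v$ bound the position and velocity errors. The results are governed by
$$
\tau=\min\Big\{\frac{\varepsilon_v}{U},\sqrt{\frac{\varepsilon_p}{U}}\Big\},\qquad n_*=\frac{R}{a\tau^2}. \tag{1}
$$
They concern flocks that start at rest and leaders with no prescribed speed limit. The contributions are as follows.

1) Our lower bounds hold for all deterministic algorithms, including heterogeneous, adaptive and discontinuous ones that know the whole initial configuration. On a line, keeping the links limits the guaranteed clearance to $R\sqrt{2n_*/n}$. In any dimension, a flock of initial radius $L\ge n_*R$ has a worst-case peak velocity error above $\sqrt{aL}/5$.

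2) On a line, no flock of $2n_*$ or more followers is safe if each follower uses only its two adjacent agents. We show that a proximity graph removes this size limit. One algorithm, which knows neither $n$ nor the graph, keeps flocks of point agents safe in every dimension with $U$ independent of $n$. It needs initial margins, small $a/U$ and $\varepsilon_p/R$, a parameter bound, a common clock, and exact own states in a frame centered at the leader's starting point.

3) Under the same assumptions, both lower bounds are attained up to constant factors. To our knowledge, no such matching bounds were previously known.

The construction borrows three ideas: signalling by movement [9], carrying messages by moving their holders [10], and updating distant agents less often [11]. The new difficulty is to combine them while every agent remains tied to its initial neighbors.

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, $e_1$ is the first coordinate vector, and $B(z,s)$ is the closed ball with center $z$ and radius $s$. The function $\operatorname{sgn}$ acts componentwise. We fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

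## 2 Background

### 2.1 Lagrange Dynamics

The leader is agent $0$. Followers $1,\dots,n$ have positions $q_i\in\mathbb R^p$ and obey
$$
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=u_i .
$$
As in [1], $M_i$ is uniformly positive definite, $\dot M_i-2C_i$ is skew symmetric, and $M_ix+C_iy+g_i=Y_i(q_i,\dot q_i,x,y)\theta_i$ with $\theta_i$ unknown. Our construction uses a known bound $\|\theta_i\|\le\bar\theta$ and the following standard fact [12].

**Lemma 2.1.** *Let $q_i^d$ have a Lipschitz derivative and the same initial position and velocity as $q_i$. Put $s_i=\dot q_i-\dot q_i^d$ and*
$$
u_i=-\big(1+\bar\theta\,\|Y_i(q_i,\dot q_i,\ddot q_i^d,\dot q_i^d)\|\big)\operatorname{sgn}(s_i).
$$
*Then every Filippov solution satisfies $q_i\equiv q_i^d$.*

*Proof:* The function $\frac12s_i^TM_is_i$ starts at zero, and its derivative is $s_i^T(u_i-Y_i\theta_i)\le0$. ∎

Write $x_i=q_i(0)$ and choose the origin so that $x_0=0$. All agents are at rest for $t\le0$. A leader is *admissible* if $\|\ddot q_0\|\le a$ and its velocity is bounded. As in [1, Assumption 3.4], no value is prescribed for the velocity bound. Throughout, $U\ge a>0$ and $\varepsilon_p,\varepsilon_v>0$.

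### 2.2 Proximity Graph and Sensing

Two agents are linked when their distance is less than $R$. The initial graph, including the leader, is assumed to be connected.

Each follower knows the time and its own state exactly. A relative measurement of agent $j$ is then equivalent to a labeled *report* $(\hat q_j,\hat v_j)$ satisfying
$$
\|\hat q_j-q_j\|\le\varepsilon_p,\qquad \|\hat v_j-\dot q_j\|\le\varepsilon_v .
$$
At each time, a follower receives reports on all agents closer than $R-2\varepsilon_p$ and on none at distance $R$ or more. Agents in between may or may not be reported. The errors are otherwise arbitrary and may differ between observers. A follower's history of reports is its *record*.

A *silent algorithm* assigns to each follower a deterministic map from its record to its motion, with $\|\ddot q_i\|\le U$. The map must be causal: records that agree on $[0,t]$ give motions that agree on $[0,t]$. This map includes the follower's controller, memory and dynamics.

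An *execution* consists of an admissible leader, records obeying the sensing rules, and the resulting motions. An algorithm is *safe with clearance* $r>0$ if, in every execution, all initial links persist and all pairs of agents stay at distance at least $r$.

The lower bounds use one particular error pattern, the *lagging sensor*:
$$
\hat q_j(t)=q_j(t-\tau)+\tau\dot q_j(t-\tau),\qquad \hat v_j(t)=\dot q_j(t-\tau). \tag{2}
$$
Agent $j$ is reported to follower $i$ exactly when $\|\hat q_j-\hat q_i\|<R-\varepsilon_p$. The errors in (2) are at most $U\tau^2/2\le\varepsilon_p/2$ and $U\tau\le\varepsilon_v$, so the sensing rules hold. Records up to time $t$ depend only on motions up to time $t-\tau$. Hence each admissible leader determines a unique execution.

**Lemma 2.2.** *Consider two executions with the lagging sensor whose leaders agree up to time $t_0$. For each follower $i$, let $t_i$ be the infimum of the times at which its two records differ. If $t_i<\infty$, there is an agent $j$ such that $t_j\le t_i-\tau$ and, in at least one of the executions, $\|q_i(t_i)-q_j(t_i)\|\le R$. Repeating this step leads from $i$ to the leader in at most $(t_i-t_0)/\tau$ steps.*

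*Proof:* By causality and continuity, the two motions of any agent $j$ agree up to time $t_j$. There are an agent $j$ and times $s\in[t_i,t_i+\tau)$ tending to $t_i$ at which the report on $j$ differs in presence or in value. At these times $\hat q_i(s)$ is the same in both executions. The state of $j$ at time $s-\tau$ must therefore differ, so $t_j\le s-\tau$. Also, $j$ is reported in one execution, where $\|q_i(s)-q_j(s)\|<R$. Passing to a subsequence gives the first claim. The times decrease by at least $\tau$ at each step, and the process can stop only at the leader. ∎

## 3 Main Results

### 3.1 Limits for all silent algorithms

In this subsection, the algorithm may depend on $n$, on all the dynamics and on the whole initial configuration.

**Theorem 3.1.** *Let $p=1$. If a silent algorithm is safe with clearance $r$, then*
$$
r<R\min\{1,\sqrt{2n_*/n}\}.
$$

*Proof:* Clearly $r<R$. The order of the agents never changes. Consecutive agents are initially linked, so they stay closer than $R$. By symmetry, suppose that $N\ge n/2$ followers lie to the right of the leader. Number the agents consecutively from left to right, with the leader numbered $0$.

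Use the lagging sensor and the two leaders $q_0=\pm at^2/2$, which coast after $T=\sqrt{NR/a}$. In both executions, $0<q_N(T)-q_0(T)<NR$. The two values of $q_0(T)$ differ by $NR$. Thus the two values of $q_N(T)$ differ, and $t_N<T$.

Each step in Lemma 2.2 changes the agent number by at most $R/r$. It follows that $N<(R/r)(T/\tau)$, which is $r<R\sqrt{n_*/N}$. ∎

For the velocity errors, define
$$
W(L)=\tfrac15\sqrt{aL}\,\min\big\{1,\sqrt{L/(n_*R)}\big\}.
$$

**Theorem 3.2.** *Let $p\ge1$ and $L=\max_i\|x_i\|>0$. Every silent algorithm has an execution with*
$$
\sup_t\max_i\|\dot q_i-\dot q_0\|>W(L).
$$
*If the algorithm is safe with clearance $r$, it also has an execution with*
$$
\limsup_{t\to\infty}\max_i\|\dot q_i-\dot q_0\|\ge W(L_r),\qquad L_r=\tfrac r2\big((n+1)^{1/p}-1\big).
$$

*Proof:* Use the lagging sensor. Suppose that at time $t_0$ the leader is at rest and follower $i$ is at distance at least $L$ from it. Write $W=W(L)$ and $T=2W/a$. Continue the leader with the accelerations $\pm ae_1$ on $[t_0,t_0+T]$.

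Assume that in both executions all velocity errors stay at most $W$ on this interval. Then all speeds are at most $3W$. The final velocities of the two leaders differ by $4W$, so those of follower $i$ also differ. Hence $t_i\le t_0+T$.

For a step from an agent $j'$ to an agent $j$ in Lemma 2.2, the points $q_{j'}(t_{j'})$ and $q_j(t_j)$ are common to both executions. Their distance is at most $R+3W(t_{j'}-t_j)$. Summing over the steps and adding the displacement of follower $i$ gives
$$
L\le\Big(\frac R\tau+6W\Big)T .
$$
Since $R/\tau=\sqrt{an_*R}$, the right side is at most $2(\frac15+\frac6{25})L<L$. This contradiction shows that one of the two continuations has an error above $W$. Taking $t_0=0$ proves the first claim.

With clearance $r$, the open balls of radius $r/2$ around the agents are disjoint. Comparing volumes shows that some follower is always at distance at least $L_r$ from the leader. Apply the preceding argument with $L_r$, brake the leader to rest, and repeat indefinitely. The resulting leader has bounded velocity and is admissible. ∎

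**Remark 3.3.** These limits disappear with exact sensors. Apply the algorithm of [1, Theorem 3.5] to a line of agents whose common spacing lies in $(R/2,R)$ and minimizes the link potentials. Start it with exact parameter and velocity estimates. Its Lyapunov function starts at a local minimum and cannot increase, so the flock moves rigidly with acceleration at most $a$, for every $n$.

**Remark 3.4.** If each follower on the line uses only its two adjacent agents, each step in the proof of Theorem 3.1 changes the agent number by one. The conclusion becomes $n<2n_*$, whatever the clearance. A larger flock must therefore use other links.

### 3.2 Safe flocking of any size with bounded acceleration

Fix $\mu\in(0,\frac12)$. Call an initial configuration *$\mu$-regular* if all pairwise distances are at least $\mu R$ and all initial links have length at most $(1-\mu)R$.

The design rests on a match of time scales. A follower at distance $\ell$ from the leader needs a short update only once in a time of order $\sqrt{\ell/a}$. In that time, an acceleration of order $a$ can move it a distance of order $\ell$, far enough to meet better informed followers.

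Choose the unit of length so that $R=4^5$. Choose the unit of time so that $a$ is a small constant, depending only on $p$ and $\mu$, to be fixed in the proof. In these units assume $\varepsilon_p\le a$ and $U\ge1$, so that $\tau\le\sqrt a$. The letter $C$ denotes constants that depend on $p$ and $\mu$ but not on the choice of $a$.

Using Lemma 2.1, follower $i$ tracks
$$
q_i^d(t)=y_i(t)+D(t,y_i(t))+b_i(t)e_1,\qquad y_i(t)=S_t(K_t(x_i)). \tag{3}
$$
Here $K_t$ creates slack in the links, $S_t$ squeezes followers together, $D$ follows the leader, and $b_i$ is a small signal. We define these terms in turn.

**Schedule.** For each level $k\ge3$, put $\ell_k=4^k$. Level $k$ is *active* during the windows
$$
J_{k,m}=2^k\big[m+\tfrac12,\;m+\tfrac{33}{64}\big],\qquad m=1,2,\dots
$$
For $k\ge4$, define
$$
A_k=\{\ell_k/16<\|y\|<16\ell_k\},\qquad P_k=\{\ell_k/4\le\|y\|\le3\ell_k/4\}.
$$
If $t\in J_{k,m}$ and $1\le j\le4$, the fractional part of $t/2^{k-j}$ is at most $\frac14$. Thus levels that are active together differ by at least five, and their annuli $A_k$ are disjoint.

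**Squeezing.** Each window of level $k\ge4$ is divided equally into a fixed number of *rounds*. In the first third of a round, $S_t$ deforms $A_k$. In the middle third it is stationary, and *calls*, defined below, are made at specified sites. In the last third the deformation is undone. All deformations are timed by $\zeta$. We describe them on $A=\{1/16<\|y\|<16\}$ and scale lengths by $\ell_k$.

* For $p=1$ there is one round. Fix a smooth odd nondecreasing map $G$ that equals $\frac12$ on $[\frac14,4]$ and is the identity outside a compact subset of $A$. Deform the identity linearly into $\lambda_k\,\mathrm{id}+(1-\lambda_k)G$, where
$$
\lambda_k=N_k/\ell_k,\qquad N_k=\min\{\ell_k/32,\ \lfloor c_12^k/\tau\rfloor\}
$$
and $c_1$ is a small absolute constant. After scaling, the sites are $\pm(\ell_k/2+j)$ for $j=0,\dots,4N_k$, in this order.

* For $p\ge2$ put $\beta=1/32$, and fix a finite $\beta/2$-dense subset of the sphere $\|z\|=\frac12$. For each of its points $z$, fix finitely many smooth isotopies, compactly supported in $A\setminus B(z,2\beta)$, such that every point of $\{1\le\|y\|\le4\}$ is carried into the interior of $B(z,3\beta)$ by one of them. Such a family exists: the set $A\setminus B(z,2\beta)$ is open and connected, so any one point can be pushed along a path, and compactness gives a finite family.

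  There is one round for each $z$ and each of its isotopies. First run the isotopy. Then compose it with the linear deformation of the identity into $\lambda_k\,\mathrm{id}+(1-\lambda_k)G$, where $\lambda_k=1/(\beta\ell_k)$. Here $G$ is smooth and radial about $z$ with nondecreasing profile, equals $z$ on $B(z,3\beta)$, and is the identity outside $B(z,\frac14)$. The only site is $\ell_kz$.

Outside the active annuli, $S_t$ is the identity. In both cases the Jacobian of $G$ is symmetric positive semidefinite. Hence $S_t$ is a diffeomorphism that maps each active $A_k$ onto itself. On that annulus,
$$
\|\partial_yS_t\|\le\Lambda,\quad \|(\partial_yS_t)^{-1}\|\le\Lambda/\lambda_k,\quad \|\partial_tS_t\|\le C2^k,\quad \|\partial_t^2S_t\|\le C, \tag{4}
$$
where $\Lambda\ge1$ depends only on $p$. Every site $z$ of level $k$ satisfies $B(z,32)\subset P_k$.

**Slack.** Put $\kappa=1/(\Lambda R)$ and $\vartheta(s)=1-(1-\kappa)\zeta(2s-1)$. Define $K_t(0)=0$ and
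$$
K_t(x)=\frac{x}{\|x\|}\int_0^{\|x\|}\vartheta\Big(\frac{5t}{\sqrt{\kappa(1+\sigma)}}\Big)\,d\sigma .
$$
This map eventually takes $x_i$ to its *home* $h_i=\kappa x_i$.

**Data.** We use points $Q_k(m)\in a\ell_k\mathbb Z^p$ that approximate $q_0(2^km)$, with $Q_k(m)=0$ for $m\le0$. One initial neighbor of the leader, selected below, obtains $Q_3(m)$ by rounding its report of $q_0(8m)$ to the nearest lattice point. The point $Q_{k+1}(m)$ is the rounding of $Q_k(2m)$, with a fixed rule for ties. By induction on $k$,
$$
\|Q_k(m)-q_0(2^km)\|_\infty\le a\ell_k. \tag{5}
$$
The *message* of the window $J_{k,m}$ is $Q_k(m)-2Q_k(m-1)+Q_k(m-2)$. By (5) and $\|\ddot q_0\|\le a$, its maximum norm is at most $5a\ell_k$. It therefore has at most $11^p$ possible values.

**Following the leader.** Let $E_{k,m}$ be the affine function of time with $E_{k,m}(2^kj)=Q_k(j)$ for $j=m-2,m-1$. On $2^k[m,m+1]$, define
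$$
\xi_k(t)=E_{k,m-1}(t)+\zeta(2^{-k}t-m)\big(E_{k,m}(t)-E_{k,m-1}(t)\big),
$$
and put
$$
D(t,y)=\xi_8(t)+\sum_{k\ge5}\zeta\big(4\|y\|/\ell_k-3\big)\big(\xi_{k+4}(t)-\xi_{k+3}(t)\big).
$$
Note that $D$ is independent of $y$ on each $P_k$ and on $B(0,768)$.

**Calls.** A *pulse* $b(t)$ starts from zero at rest. It has acceleration $\pm U/2$, with signs $+,-,-,+$ on four intervals of length $6\tau$, and so returns to zero at rest. Its peak speed is $3U\tau$ and its peak displacement is $18U\tau^2\le18\varepsilon_p$. By (1), either the peak speed equals $3\varepsilon_v$ or the peak displacement equals $18\varepsilon_p$.

A call at a site $z$ has one slot of length $24\tau$ for each possible message. In the slot of the true message,
$$
b_i(t)=b(t)\min\{1,\max\{0,\,2-\|y_i-z\|\}\}. \tag{6}
$$
The call contributes no signal in the other slots.

A follower with $y_i\in B(z,3)$ listens as follows. It subtracts $D(t,z)$ and $\partial_tD(t,z)$ from its reports. During each slot it watches the followers whose corrected position report at the start of the slot lies in $B(z,2)$. It accepts the message of that slot if a watched follower has a corrected velocity report of norm above $\varepsilon_v$, or a corrected position report that changes by more than $2\varepsilon_p$.

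Level $3$ has no squeezing and uses the site $z=0$. Partition $\{\|x\|<R\}$ into a fixed ordered list of cells of diameter less than $\mu R$. Each cell contains the initial position of at most one follower. In every window $J_{3,m}$, each cell has its own call. Its follower, if there is one, announces its own version of the message by performing the pulse alone. All followers with $\|h_i\|\le4\ell_3$ listen, and adopt the version from the first occupied cell. This selects the source of $Q_3$.

To define the algorithm on arbitrary records, replace missing or invalid messages by zero and clip the reference acceleration at $U$. The proof shows that neither rule is used in an execution.

**Theorem 3.5.** *For every $p$ and $\mu$ there are $c_0,C_0>0$ with the following property. Suppose that $U\ge C_0a$ and $\varepsilon_p\le c_0R$. Then, for every $n$ and every $\mu$-regular configuration, the silent algorithm (3) is safe with clearance*
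$$
r=\begin{cases}c_0R\min\{1,\sqrt{n_*/n}\},&p=1,\\ c_0R/n,&p\ge2.\end{cases}
$$
*Moreover, in every execution and at all times,*
$$
\|\dot q_i-\dot q_0\|\le C_0\sqrt{a\|x_i\|}+3U\tau. \tag{7}
$$

*Proof:* We first study the motion (3) as if every follower had the data it needs. We then show that the calls deliver those data in time.

*Step 1: Velocity and acceleration.* The Jacobian of $K_t$ is symmetric with eigenvalues in $[\kappa,1]$. Thus
$$
\kappa\|x-x'\|\le\|K_t(x)-K_t(x')\|\le\|x-x'\|. \tag{8}
$$
Differentiation under the integral gives $\|\partial_tK_t(x)\|\le C\sqrt{\|x\|}$. The second time derivative of the integrand is at most $C/(1+\sigma)$ in magnitude. It vanishes unless $1+\sigma$ lies between $25t^2/\kappa$ and $100t^2/\kappa$. Hence $\|\partial_t^2K_t\|\le C$. Also,
$$
K_t(x)=\kappa x\qquad\text{if } t\ge2^k \text{ and } \kappa\|x\|\le16\ell_k . \tag{9}
$$
By (8) and (9), any point that $K_t$ places in an active annulus has already reached its home. Combining this with (4) yields
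$$
\|h_i\|/256\le\|y_i\|\le C\|x_i\|,\qquad \|\dot y_i\|\le C\sqrt{\|y_i\|},\qquad \|\ddot y_i\|\le C. \tag{10}
$$

From (5) and Taylor's formula,
$$
\|\xi_k-q_0\|\le Ca\ell_k,\qquad \|\dot\xi_k-\dot q_0\|\le Ca2^k,\qquad \|\ddot\xi_k\|\le Ca .
$$
At each $y$, the field $D$ interpolates between at most two consecutive $\xi_k$. Writing $\ell=1+\|y\|$, we obtain
$$
\begin{gathered}
\|D-q_0\|\le Ca\ell,\qquad \|\partial_tD-\dot q_0\|\le Ca\sqrt\ell,\\
\|\partial_yD\|+\|\partial_t^2D\|+\sqrt\ell\,\|\partial_t\partial_yD\|+\ell\,\|\partial_y^2D\|\le Ca .
\end{gathered} \tag{11}
$$
A follower takes part in at most one pulse at a time, and $y_i$ is constant during it. The chain rule, (10) and (11) now give
$$
\|\ddot q_i^d\|\le C+U/2,\qquad \|\dot q_i^d-\dot q_0\|\le C\sqrt{\|x_i\|}+3U\tau .
$$
Once $a$ is fixed, a sufficiently large $C_0$ makes the first bound at most $U$. The second gives (7) in the original units. The reference starts at $x_i$ with zero velocity, so Lemma 2.1 applies.

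*Step 2: Links and clearance.* Put $y_0=0$. We claim that all pairs of agents satisfy
$$
\|(q_i-q_j)-(y_i-y_j)\|\le Ca\|y_i-y_j\|. \tag{12}
$$
The field $D$ and the signals (6) are $Ca$-Lipschitz in $y$. Two other terms remain: the leader's offset $q_0-D(t,0)$ and the pulse of a level $3$ caller. Each has size at most $Ca$. The agent concerned has $\|y\|\le1$, while squeezing affects only $\|y\|>16$. By (8), its $y$-distance from every other agent is therefore at least $\kappa\mu R$. This proves (12). Take $a$ small enough that the factor $Ca$ in (12) is at most $\mu$.

The map $S_t\circ K_t$ is $1$-Lipschitz. Indeed, by (4) and (9), its Jacobian has norm at most $\Lambda\kappa\le1$ where squeezing acts, and (8) applies elsewhere. Each initial link thus has length at most $(1+\mu)(1-\mu)R<R$.

Connectivity gives $\|h_i\|\le\kappa nR\le n$, so only levels with $\ell_k\le16n$ move any follower. Let $\lambda$ be the least $\lambda_k$ among these levels, with $\lambda=1$ if there are none. By (4), (8) and (12),
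$$
\|q_i-q_j\|\ge(1-\mu)\frac{\lambda}{\Lambda}\,\kappa\mu R .
$$
For $p\ge2$ we have $\lambda\ge2/n$. For $p=1$ we have $\lambda\ge C^{-1}\min\{1,1/(\tau\sqrt n)\}$. Since $n_*=R/(a\tau^2)$, these are the stated clearances.

*Step 3: Each call is reliable.* A call lasts $24\cdot11^p\tau$. For $p=1$, choose $c_1$ so that $2(4N_k+1)$ calls fit in the middle third of the window. Since $\tau\le\sqrt a$, a small $a$ ensures that $N_k\ge4$. It also ensures that the calls fit at level $3$ and for $p\ge2$. We require in addition that $19a\le1$ and $\|\partial_yD\|\le\frac12$.

Consider a call at $z$. A listener has $D(t,y_i)=D(t,z)$, so it can correct its reports. A watched follower $j$ satisfies
$$
\tfrac12\|y_j-z\|\le2+19\varepsilon_p\le3 .
$$
In $B(z,6)$, the coordinates $y_j$ are stationary throughout the call, by (9) and the schedule. In this ball $D$ is independent of $y$ and no other call acts. The corrected motion of a watched follower therefore consists only of the present signal. Hence no false message is accepted.

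Every follower with $y_j\in B(z,1)$ is within sensing range of the listeners and is watched. This includes level $3$, where the listeners are at their homes in $B(0,R/4)$. A full pulse produces either a velocity report of norm at least $2\varepsilon_v$ or a change of at least $16\varepsilon_p$ in the position report. It is therefore detected.

At level $3$, all callers have homes in $B(0,1)$, so all listeners learn the same $Q_3(m)$. At higher levels we have shown:

(∗) If all followers with $y_i\in B(z,2)$ know the message, and one of them has $y_i\in B(z,1)$, then after the call all followers with $y_i\in B(z,3)$ know it.

*Step 4: The data arrive in time.* We claim that, by the end of $J_{k,m}$, every follower with $\|h_i\|\le4\ell_k$ knows $Q_k(1),\dots,Q_k(m)$. Step 3 gives this for $k=3$. Let $k\ge4$. The window $J_{k-1,2m}$ ends before $J_{k,m}$ begins. Thus the followers with $\|h_i\|\le\ell_k$ can already compute the message.

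Suppose that $p=1$, and consider the positive half-line. Since $N_k\ge4$, the informed followers include all those with $0<y_i\le\ell_k/2+2$ after squeezing. Up to the last site and its listeners, consecutive agents are less than $\Lambda\kappa R=1$ apart in $y$. So if a follower lies in $(z+2,z+3]$, another lies in $B(z,1)$. By (∗), each call advances the informed interval by one. The homes up to $4\ell_k$ are squeezed to positions at most $\ell_k/2+3.5N_k$, so all their followers are reached. The negative half-line is treated in the same way.

Suppose that $p\ge2$. The isotopy of a round with site $z$ fixes $B(z,2\beta\ell_k)$ pointwise. The subsequent deformation takes $B(z,j\beta\ell_k)$ onto $B(z,j)$ for $j=1,2,3$. Hence every follower with $y_i\in B(z,2)$ has $\|h_i\|\le\ell_k$ and knows the message.

Now let $\ell_k<\|h_i\|\le4\ell_k$. An initial path from the leader to $i$ has steps of length at most one in the home coordinates. Some home therefore lies within one of the sphere of radius $\ell_k/2$. It lies within $1+\beta\ell_k/2\le\beta\ell_k$ of a site $z$, so its follower occupies $B(z,1)$ in every round with that site. In one of these rounds, follower $i$ is brought into $B(z,3)$. By (∗), it learns the message.

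In both cases, the message and the two preceding values determine $Q_k(m)$. This proves the claim. It follows that every follower with $\|h_i\|\le4\ell_k$ can evaluate $\xi_k$ in real time.

For a follower $i$, let $k\ge5$ be minimal with $\|y_i\|\le\ell_k$. Then $D(t,y_i)$ involves only $\xi_{k+3}$ and $\xi_{k+4}$. By (10), $\|h_i\|\le256\ell_k=4\ell_{k+3}$, so the follower knows both. Finally, (9) and (12) show that the initial neighbors of the leader see it at every sampling time $8m$.

Only finitely many calls and samples occur in a bounded time, and the motion uses only data from earlier ones. Induction in chronological order therefore shows that every execution follows (3), and Steps 1 and 2 apply to it. ∎

**Remark 3.6.** All followers run the same rule, and none knows $n$, the graph or another follower's initial position. Unlike the fully distributed law of [1], the rule uses a common clock, the leader's starting point, and the constants $a,\mu,\bar\theta,\varepsilon_p,\varepsilon_v$. The squeezing never stops, and the constants have not been optimized. The purpose of the algorithm is to determine what is achievable.

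**Remark 3.7.** If one follower could instead relay $Q_3$ instantly to all the others, the motion $q_i=x_i+\xi_3(t)$ would be safe with the same sensors. Its clearance and velocity error would not depend on $n$. The dependence on flock size in Section 3.1 is thus a cost of removing communication.

### 3.3 Optimal clearance, velocity error and acceleration

Below, $\asymp$ denotes equality up to factors depending only on $p$ and $\mu$.

**Theorem 3.8.** *Consider a $\mu$-regular configuration, and let $\varepsilon_p\le c_0R$.*

*(i) If $p=1$ and $U\ge C_0a$, the supremum of the clearances of safe silent algorithms is*
$$
\asymp R\min\{1,\sqrt{n_*/n}\}.
$$

*(ii) If $p\ge1$, $U\ge C_0a$ and $L=\max_i\|x_i\|\ge n_*R$, the infimum over safe silent algorithms of the worst-case peak velocity error is $\asymp\sqrt{aL}$.*

*(iii) If $p=1$ and $0<r\le c_0R$, the infimum of the bounds $U\ge a$ for which some silent algorithm is safe with clearance $r$ is*
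$$
\asymp a+\min\{\varepsilon_v\nu,\ \varepsilon_p\nu^2\},\qquad \nu=r\sqrt{an/R^3}.
$$

*Proof:* Part (i) follows from Theorems 3.1 and 3.5. Part (ii) follows from Theorems 3.2 and 3.5, because
$$
U\tau\le\varepsilon_p/\tau\le c_0\sqrt{an_*R}\le c_0\sqrt{aL}.
$$
For (iii), note that $R\sqrt{n_*/n}=r/(\tau\nu)$. By Theorem 3.1, $\tau\nu<\sqrt2$ is necessary. By Theorem 3.5, $\tau\nu\le c_0$ and $U\ge C_0a$ together are sufficient. By (1), for any $s>0$, we have $\tau\le s$ exactly when $U\ge\min\{\varepsilon_v/s,\varepsilon_p/s^2\}$. ∎

**Remark 3.9.** For fixed positive sensor errors and fixed $r$, the acceleration in (iii) grows like $\sqrt n$. In (ii), better sensors and actuators raise the threshold $n_*R$, but beyond it they do not change the order of the error. The leaders used in the lower bounds reach speeds that grow with the flock. We make no claim of sharpness under a speed limit independent of $n$.

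## 4 Conclusions

We have studied flocking from rest without communication, with imperfect sensors, bounded accelerations and no prescribed limit on the leader's speed. Under the assumptions of Section 3.2, Lagrange flocks of point agents of any size can keep their links and avoid collisions. The best clearance on a line is then of order $n^{-1/2}$. The best peak velocity error of a large flock, in any dimension, is of order the square root of its initial radius. Two questions remain open: the optimal clearance for $p\ge2$, where we guarantee only order $1/n$, and whether the same orders can be attained without knowing the leader's starting point.
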